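# Time-Limited IRKA with Half the Horizon Is Quasi-Optimal under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-limited iterative rational Krylov algorithm (TL-IRKA) of Goyal and Redmann is meant to produce reduced models of order $r$ with a small $\mathcal H_2$-error on $[0,T]$. We ask which terminal time $\tau$ it should be given, and show that the answer is $T/2$ rather than $T$. We consider single-input single-output systems whose optimal error is small compared with the $r$-th time-limited Hankel singular value. This gap condition is explicit and involves neither the poles nor the state dimension. Under it, TL-IRKA with $\tau=T/2$ has a fixed point whose poles admit a reduced model within a factor $7(r+2)$ of the global optimum. If the fixed point is stable, its own error is within a factor $4(r+2)$, and this linear growth in $r$ cannot be improved. For every $\tau>T/2$, including the usual choice, no finite factor holds under the gap condition. For every fixed ratio $\tau/T<1/2$, the worst-case factor grows at least exponentially in $r$.

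## 1 Introduction

We study a single-input single-output (SISO) system and its approximation by a system of order $r\ll n$,

$$
\Sigma:\ \dot x=Ax+Bu,\ \ y=Cx,\qquad\qquad \hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat Bu,\ \ \hat y=\hat C\hat x .
$$

The matrices are real, $A$ is $n\times n$, $\hat A$ is $r\times r$, and the initial states vanish. We do not require $A$ to be Hurwitz. Let $h(t)=C\mathrm e^{At}B$ and $\hat h(t)=\hat C\mathrm e^{\hat At}\hat B$, and let $\|\cdot\|_T$ be the norm of $L^2(0,T)$. The time-limited $\mathcal H_2$-error $\|h-\hat h\|_T$ bounds $|y-\hat y|$ on $[0,T]$ for inputs of unit energy [6]. We denote by $\mathcal E_T$ its infimum over all systems of order $r$, stable or not.

Goyal and Redmann [6] derived first-order conditions for this problem and proposed TL-IRKA, which adds a term depending on a terminal time to the Sylvester equations of IRKA [7]. Its fixed points satisfy the conditions only approximately. The residuals are analyzed in [6, 2, 14], and interpolatory conditions together with a descent method are given in [13]. For time-limited balanced truncation [5], error bounds in terms of singular values are available [11, 12]. To our knowledge, the error of TL-IRKA has not been bounded in terms of $\mathcal E_T$.

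In these works, the terminal time $\tau$ given to the method is the end $T$ of the interval of interest. We separate the two and ask: *on which interval is TL-IRKA with terminal time $\tau$ close to optimal?* The answer is $[0,2\tau]$. Let $\sigma_r>0$ be the $r$-th Hankel singular value of $\Sigma$ on $[0,T/2]$, and assume the gap condition

$$
\sqrt{T/2}\;\mathcal E_T\le\frac{\sigma_r}{100(r+2)^2}. \tag{1}
$$

Then TL-IRKA with $\tau=T/2$ has a fixed point with error at most $7(r+2)\mathcal E_T$ after its residues are refitted. If the fixed point is stable, the error is at most $4(r+2)\mathcal E_T$ without refitting. Within the class (1), the worst-case ratio between the error of the best fixed point and $\mathcal E_T$ obeys the following lower bounds.

| terminal time | lower bound for the worst-case ratio |
|---|---|
| $\tau>T/2$ | $\infty$ |
| $\tau=T/2$ | $r/100$ |
| $\tau<T/2$ | $(T/2\tau)^{2r-1/2}-1$ |

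Several ideas that we use have earlier sources. Rational Krylov projection was interpreted as a snapshot method in [9]. That a Hankel matrix of side $\tau$ involves data on $[0,2\tau]$ is familiar from the matrix pencil method, whose first-order perturbation analysis [8] is the model for our Proposition 4.1. Bounds for filters that reproduce a shift-invariant space, uniform in the exponents, go back to Juditsky and Nemirovski; see [10]. Reflecting the zeros of a Fourier transform is a basic device in the theory of de Branges spaces [3]. Local convergence of IRKA for symmetric systems is proved in [4], and index arguments for $\mathcal H_2$ approximation appear in [1].

In Section 2, we write TL-IRKA in terms of the impulse response. In Section 3, we prove the upper bounds and the existence of a fixed point. Section 4 contains a local convergence result and the lower bounds, and Section 5 lists what remains open.

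## 2 TL-IRKA in the Time Domain and Problem Setting

Throughout, $q$ is a real monic polynomial of degree $r$, and $\mathcal U_q$ is the solution space of $q(\partial)w=0$, where $\partial=d/dt$. This space is invariant under shifts and differentiation. The impulse responses of order at most $r$ form the union of these spaces. Hence

$$
\mathcal E_T=\inf_q\Delta_T(q),\qquad\text{where}\quad \Delta_T(q):=\min_{w\in\mathcal U_q}\|h-w\|_T .
$$

The number $\Delta_T(q)$ is the error obtained by keeping the poles and refitting the residues. This is a linear least-squares problem, whose normal equation is the optimality condition for $\hat C$ in [6].

Fix $\tau>0$. Let the entries of the column vector $\phi(t)\in\mathbb R^r$ be a basis of $\mathcal U_q$ that is orthonormal in $L^2(0,\tau)$. Applying Gram–Schmidt to the standard fundamental system makes $\phi$ smooth in $q$. We have $\phi'=F\phi$ for a matrix $F$, and integrating $(\phi\phi^\top)'$ gives

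$$
F+F^\top=\phi(\tau)\phi(\tau)^\top-\phi(0)\phi(0)^\top. \tag{2}
$$

We write $\mathcal Pf=(\int_0^\tau\phi f)^\top\phi$ and $\mathcal Qf=f-\mathcal Pf$. For complex-valued functions, $\mathcal U_q$ is understood to be complexified.

Let $q$ be the characteristic polynomial of the current iterate. One step of TL-IRKA is the Petrov–Galerkin projection with

$$
V=\int_0^\tau\mathrm e^{At}B\,\phi(t)^\top dt,\qquad W=\int_0^\tau\mathrm e^{A^\top t}C^\top\phi(t)^\top dt .
$$

Indeed, by [6, Lemma 2.1], the Sylvester equations in [6, Algorithm 1] are solved by these integrals with $\phi$ replaced by multiples of the modes $\mathrm e^{\lambda_it}$. The multiples are nonzero for a minimal iterate. The integrals also define the step when poles coincide.

Next, we introduce the symmetric Hankel operator on $L^2(0,\tau)$,

$$
(\Gamma_fw)(t)=\int_0^\tau f(s+t)w(s)\,ds,\qquad \|\Gamma_f\|\le\sqrt\tau\,\|f\|_{2\tau}.
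$$

The norm bound is the Hilbert–Schmidt estimate. The nonzero singular values $\sigma_1\ge\sigma_2\ge\dots$ of $\Gamma_h$ are the time-limited Hankel singular values of [5]. Set $v=\Gamma_h\phi$, entrywise. Then $W^\top B=(CV)^\top=v(0)$, and integration by parts yields

$$
v'(t)=\phi(\tau)h(\tau+t)-\phi(0)h(t)-Fv(t). \tag{3}
$$

The projected matrices are symmetric, and they are given by

$$
E:=W^\top V=\int_0^\tau v\phi^\top,\qquad N:=W^\top AV=\int_0^\tau v'\phi^\top=\phi(\tau)v(\tau)^\top-\phi(0)v(0)^\top-FE. \tag{4}
$$

If $E$ is invertible, the step returns

$$
\hat A=E^{-1}N,\qquad \hat B=E^{-1}v(0),\qquad \hat C=v(0)^\top .
$$

We denote the impulse response of this model by $\hat h_q$ and put $\Psi(q)=\det(zI-\hat A)$. TL-IRKA is the iteration $q\mapsto\Psi(q)$. A *fixed point* is a $q$ for which $E$ is invertible and $\Psi(q)=q$. It is *stable* if $q$ is Hurwitz. At a fixed point $\hat h_q\in\mathcal U_q$, so $\Delta_T(q)\le\|h-\hat h_q\|_T$.

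By (4), the data $E$, $N$ and $v(0)$ are bounded linear functions of $h\in L^2(0,2\tau)$.

**Lemma 2.1.**

(a) *With $D=\sqrt\tau\,\Delta_{2\tau}(q)$, we have $\|\mathcal Q\Gamma_h\|\le D$ and $\sigma_{\min}(E)\ge\sigma_r-2D$.*

(b) *For each $\sigma>0$, the set of all $q$ with $\sigma_{\min}(E)\ge\sigma$ is bounded.*

(c) *If $h\in\mathcal U_{q_0}$ and $E$ is invertible, then $\hat h_q=h$ and $\Psi(q)=q_0$.*

*Proof.* (a) For $w\in\mathcal U_q$, the operator $\Gamma_w$ is symmetric with range in $\mathcal U_q$, so $\Gamma_w=\mathcal P\Gamma_w\mathcal P$. Choose $w$ with $\|\Gamma_h-\Gamma_w\|\le D$. This gives the first claim. Since $E$ represents $\mathcal P\Gamma_h\mathcal P$ on $\mathcal U_q$, two applications of Weyl's inequality give the second.

(b) For a root $\lambda$ of such a $q$, the function $w_\lambda=\mathrm e^{\lambda t}/\|\mathrm e^{\lambda t}\|_\tau$ satisfies $\|\Gamma_hw_\lambda\|_\tau\ge\sigma$. Integration by parts against test functions shows that $w_\lambda\to0$ weakly as $|\lambda|\to\infty$. As $\Gamma_h$ is compact, the roots are bounded.

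(c) Realize $h$ with $r$ states and characteristic polynomial $q_0$. Then $V$ and $W$ are square and invertible, and the step is a change of coordinates. ∎

## 3 Quasi-Optimality for Half the Horizon

In this section, $T=2\tau$. Replacing $h(t)$ by $\tau h(\tau t)$ preserves $\sigma_r$ and multiplies all errors by $\sqrt\tau$. We therefore take $\tau=1$ in the two lemmas and in all proofs. We set $\rho=\sqrt{r+2}$ and, for $j\in\{0,1\}$,

$$
K_j(t)=\phi(t)^\top\phi(j),\qquad a_j=\delta_j-K_j\mathbf 1_{(0,1)},\qquad (\mathcal A_jf)(t)=\int f(s+t)\,a_j(ds),
$$

where $\delta_j$ is the Dirac mass at $j$. The operators $\mathcal A_j$ annihilate $\mathcal U_q$. The first lemma bounds their gain for all configurations of poles.

**Lemma 3.1.** *For every $q$ and every real $\omega$, we have $|\int\mathrm e^{\mathrm i\omega t}a_j(dt)|\le\rho$. Hence convolution with $a_j$ on $L^2(\mathbb R)$ and the operator $\mathcal A_j:L^2(0,2)\to L^2(0,1)$ have norm at most $\rho$.*

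*Proof.* Let $X=\int_0^1t\,\phi\phi^\top dt$. Integration by parts gives $FX+XF^\top=\phi(1)\phi(1)^\top-I$. Taking the trace and using (2), we obtain

$$
\int_0^1tK_0(t)^2\,dt+\int_0^1(1-t)K_1(t)^2\,dt=r. \tag{5}
$$

Let $g=\mathcal Q\mathrm e^{\mathrm i\omega t}$, so that $g(j)=\int\mathrm e^{\mathrm i\omega t}a_j(dt)$. The function $w=g'-\mathrm i\omega g$ lies in $\mathcal U_q$. Since $g\perp\mathcal U_q$, we have $\int_0^1\phi w=\phi(1)g(1)-\phi(0)g(0)$, that is,

$$
w=g(1)K_1-g(0)K_0 .
$$

Moreover, $|g(1)|^2-|g(0)|^2=2\operatorname{Re}\int_0^1\bar g(\mathrm i\omega g+w)=0$. Call the common modulus $m$.

Now integrate $(t\mathrm e^{-\mathrm i\omega t}g)'=\mathrm e^{-\mathrm i\omega t}g+t\mathrm e^{-\mathrm i\omega t}w$ over $(0,1)$ and insert $\mathrm e^{-\mathrm i\omega}=\overline{g(1)}+\int_0^1\mathrm e^{-\mathrm i\omega t}K_1$. This yields

$$
m^2=\|g\|_\tau^2-g(0)\int_0^1t\,\mathrm e^{-\mathrm i\omega t}K_0\,dt-g(1)\int_0^1(1-t)\,\mathrm e^{-\mathrm i\omega t}K_1\,dt .
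$$

By $\|g\|_\tau\le1$, the Cauchy–Schwarz inequality and (5), we find $m^2\le1+m\sqrt r\le1+(m^2+r)/2$. Thus $m^2\le r+2$. The operator bounds follow from Plancherel's theorem. ∎

Below, a norm without a subscript is that of $L^2(\mathbb R)$, and $\|\xi\|^2=\|\xi_0\|^2+\|\xi_1\|^2$ for a pair $\xi=(\xi_0,\xi_1)$.

**Lemma 3.2.** *Let $\xi_0,\xi_1\in L^2(\mathbb R)$ and $d\in H^1(\mathbb R)^r$ satisfy*

$$
d'=F^\top d+\phi(1)\xi_1-\phi(0)\xi_0,\qquad \zeta_j:=\xi_j+\phi(j)^\top d .
$$

*Then $2|d(t)|^2\le\|\xi\|^2+\|\zeta\|^2$ for all $t$. If $d$ and $\xi$ vanish outside $[0,1]$, then also $\|\zeta\|\le\sqrt2\rho\|\xi\|$.*

*Proof.* By (2), $(|d|^2)'=\zeta_1^2-\xi_1^2-\zeta_0^2+\xi_0^2$. Integrating over $(-\infty,t)$ and over $(t,\infty)$ and adding the two resulting bounds gives the first claim.

For the second claim, we have $d(0)=d(1)=0$. Apply variation of constants forward from $0$ and backward from $1$, and use $\phi(j)^\top\mathrm e^{F^\top t}=\phi(j+t)^\top$. For $0<t<1$, this gives

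$$
\begin{aligned}
\zeta_0(t)&=\xi_0(t)+\int_0^t\big[K_1(t-s)\xi_1(s)-K_0(t-s)\xi_0(s)\big]ds,\\
\zeta_1(t)&=\xi_1(t)-\int_t^1\big[K_1(1+t-s)\xi_1(s)-K_0(1+t-s)\xi_0(s)\big]ds .
\end{aligned}
$$

With $\psi=a_0*\xi_0-a_1*\xi_1$, these identities read $\zeta_0(t)=\psi(t)$ and $\zeta_1(t)=-\psi(1+t)$. Hence $\|\zeta\|=\|\psi\|$, and Lemma 3.1 applies. ∎

We can now compare a fixed point with the global optimum. The hypothesis of the next theorem can be checked once the iteration has stopped.

**Theorem 3.3.** *Let $\tau=T/2$, and let $q$ be a fixed point of TL-IRKA with*

$$
\sqrt\tau\,\Delta_T(q)\le\frac{\sigma_r}{10(r+2)}. \tag{6}
$$

*Then $\Delta_T(q)\le7(r+2)\,\mathcal E_T$. If $q$ is stable, then $\|h-\hat h_q\|_T\le4(r+2)\,\mathcal E_T$.*

*Proof.* Write $\Delta=\Delta_T(q)$, $\sigma=\sigma_r-2\Delta$ and $\beta=\Delta/\sigma$. Since $\rho^2\ge3$, condition (6) implies

$$
\beta\le\frac1{9\rho^2}\le\frac1{27}.
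$$

By Lemma 2.1(a) and $\mathcal Pv=E\phi$, we have $\|E^{-1}\|\le1/\sigma$ and, for $x\in\mathbb R^r$,

$$
\mathcal P(x^\top E^{-1}v)=x^\top\phi,\qquad \|\mathcal Q(x^\top E^{-1}v)\|_\tau\le\beta|x|. \tag{7}
$$

*Step 1: two residuals.* Define $\mathcal Rp=p-(\int_0^1\phi p)^\top E^{-1}v$ on $L^2(0,1)$. This operator annihilates $\Gamma_h\mathcal U_q$. By (7), it maps into $\mathcal U_q^\perp$ and has norm at most $\sqrt{1+\beta^2}$. For $j\in\{0,1\}$, set

$$
c_j=E^{-1}v(j),\qquad b_j=c_j-\phi(j),\qquad k_j=h(j+\cdot)-c_j^\top v\quad\text{on }(0,1),
$$

and extend $k_j$ by zero. Since $\mathcal A_jh=h(j+\cdot)-\phi(j)^\top v$, we have

$$
k_j=\mathcal R\mathcal A_jh,\qquad b_j=E^{-1}\int_0^1\phi\,\mathcal A_jh .
$$

As $\mathcal A_j$ annihilates $\mathcal U_q$, Lemma 3.1 gives $\|\mathcal A_jh\|_\tau\le\rho\Delta$. Thus $|b_j|\le\rho\beta$.

Take any $q_*$ and $h_*\in\mathcal U_{q_*}$ such that $f=h-h_*$ satisfies $\|f\|_T\le\Delta$. The operator $\Gamma_{h_*}$ maps $\mathcal U_q$ into $\mathcal U_{q_*}$ and is bounded below there by $\sigma-\Delta>0$. Both spaces have dimension $r$, so this map is onto.

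The function $\mathcal A_jh_*$ lies in $\mathcal U_{q_*}$, and $\|\mathcal A_jh_*\|_\tau\le2\rho\Delta$. Hence $\mathcal A_jh_*=\Gamma_{h_*}w_j$ for some $w_j\in\mathcal U_q$ with $\|w_j\|_\tau\le2\rho\beta/(1-\beta)$. Because $\mathcal R\Gamma_hw_j=0$, it follows that

$$
k_j=\mathcal R(\mathcal A_jf-\Gamma_fw_j),\qquad \|k_j\|\le\sqrt{1+\beta^2}\;\frac{1+\beta}{1-\beta}\;\rho\|f\|_T\le1.08\,\rho\|f\|_T .
$$

Taking the infimum over $h_*$, we obtain

$$
\|k\|\le1.53\,\rho\,\mathcal E_T. \tag{8}
$$

*Step 2: reflection of zeros.* We have $\hat A^\top=NE^{-1}$. Equations (2), (3) and (4) therefore give

$$
\hat A^\top=F^\top+\phi(1)b_1^\top-\phi(0)b_0^\top,\qquad v'=\hat A^\top v+\phi(1)k_1-\phi(0)k_0\quad\text{on }(0,1). \tag{9}
$$

We construct a small solution of the differential equation in (9).

Let $\chi_j$ solve $q(-\partial)\chi_j=k_j$ and vanish for $t<0$. For $t>1$, we have $\chi_j(t)=\int_0^1G(t-s)k_j(s)\,ds$, where $q(-\partial)G=0$. The function $s\mapsto G(t-s)$ lies in $\mathcal U_q$, and $k_j\perp\mathcal U_q$. Thus $\chi_j\in H^r(\mathbb R)$ is supported in $[0,1]$. Put

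$$
k_j^\flat=q(\partial)\chi_j,\qquad d^\flat=\operatorname{adj}(\partial I-\hat A^\top)\big(\phi(1)\chi_1-\phi(0)\chi_0\big).
$$

These functions are supported in $[0,1]$, and $d^\flat\in H^1(\mathbb R)^r$. At this point we use the fixed point property $\det(zI-\hat A^\top)=q(z)$. It yields

$$
(d^\flat)'=\hat A^\top d^\flat+\phi(1)k_1^\flat-\phi(0)k_0^\flat .
$$

Let $\mathcal B$ be the Fourier multiplier with symbol $q(-\mathrm i\omega)/q(\mathrm i\omega)$. It is a real isometry of $L^2(\mathbb R)$ and of $H^1(\mathbb R)$, and $\mathcal Bk_j^\flat=k_j$. Consequently, $d=\mathcal Bd^\flat$ solves

$$
d'=\hat A^\top d+\phi(1)k_1-\phi(0)k_0\quad\text{on }\mathbb R. \tag{10}
$$

*Step 3: a small-gain estimate.* Set

$$
\xi_j=k_j+b_j^\top d,\qquad \zeta_j=\xi_j+\phi(j)^\top d=k_j+c_j^\top d,
$$

and define $\xi^\flat$, $\zeta^\flat$ in the same way from $k^\flat$, $d^\flat$. Corresponding functions have equal $L^2$-norms. By (9), Lemma 3.2 applies to both triples, and its second part applies to $(d^\flat,\xi^\flat,\zeta^\flat)$. Hence $\|\zeta\|\le\sqrt2\rho\|\xi\|$, and

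$$
\sup|d|,\ \ \sup|d^\flat|\ \le\sqrt{\rho^2+\tfrac12}\,\|\xi\|\le1.09\,\rho\|\xi\| .
$$

Since $\|d\|=\|d^\flat\|\le\sup|d^\flat|$, we obtain

$$
\|\xi\|\le\|k\|+\sqrt2\rho\beta\|d\|\le\|k\|+0.172\,\|\xi\| .
$$

Together with (8), this gives $\|\xi\|\le1.85\,\rho\,\mathcal E_T$. Therefore

$$
\|\zeta\|\le2.62\,\rho^2\mathcal E_T,\qquad \sup|d|\le2.02\,\rho^2\mathcal E_T. \tag{11}
$$

*Step 4: the error.* By (9) and (10), the function $\tilde v(t)=\mathrm e^{\hat A^\top t}(v(0)-d(0))$ equals $v-d$ on $[0,1]$. Let $\tilde h(t)=\tilde v(0)^\top E^{-1}\tilde v(t)$. It belongs to $\mathcal U_q$ by the Cayley–Hamilton theorem.

From $\hat AE^{-1}=E^{-1}\hat A^\top$ we get $\tilde h(j+t)=\tilde v(j)^\top E^{-1}\tilde v(t)$. Subtracting this from $h(j+t)=k_j(t)+v(j)^\top E^{-1}v(t)$ yields

$$
(h-\tilde h)(j+t)=\zeta_j(t)+d(j)^\top E^{-1}\big(v(t)-d(t)\big),\qquad 0<t<1. \tag{12}
$$

By (7), (11) and $\mathcal E_T\le\Delta$, the $L^2(0,1)$-norm of the last term is at most

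$$
|d(j)|\Big(\sqrt{1+\beta^2}+2.02\,\rho^2\beta\Big)\le2.48\,\rho^2\mathcal E_T .
$$

Thus $\Delta\le\|h-\tilde h\|_T\le(2.62+2.48\sqrt2)\rho^2\mathcal E_T\le7\rho^2\mathcal E_T$.

Finally, let $q$ be stable. For $t<0$, we have $d(t)=\mathrm e^{\hat A^\top t}d(0)$, which is square integrable only if $d(0)=0$. Hence $\tilde h=\hat h_q$, and the last term in (12) vanishes for $j=0$. For $j=1$, it equals

$$
c_0^\top\mathrm e^{\hat A^\top t}d(1)=\zeta_0(1+t).
$$

Therefore $h-\hat h_q=\zeta_0+\zeta_1(\cdot-1)$ on $(0,2)$, and $\|h-\hat h_q\|_T\le\sqrt2\|\zeta\|\le4\rho^2\mathcal E_T$. ∎

Theorem 3.3 improves (6) strictly when $\mathcal E_T$ is small. This prevents fixed points from escaping along a homotopy and leads to an a priori result.

**Theorem 3.4.** *Let $\tau=T/2$, and assume $\sigma_r>0$ and (1). Then TL-IRKA has a fixed point that satisfies (6), and hence the conclusions of Theorem 3.3.*

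*Proof.* Choose $q_*$ and $h_*\in\mathcal U_{q_*}$ with $\eta:=\|h-h_*\|_T\le\sigma_r/(90\rho^4)$. For $0\le\theta\le1$, let $h_\theta=h_*+\theta(h-h_*)$, and let $\Psi_\theta$ be the associated iteration map. The optimal error for $h_\theta$ is at most $\eta$, and its $r$-th singular value is at least $\sigma_r-\eta$.

We identify monic polynomials with points of $\mathbb R^r$ and consider the open set

$$
\Omega=\Big\{q:\ \operatorname{dist}_{L^2(0,T)}(h_*,\mathcal U_q)<\frac{\sigma_r}{11\rho^2}\Big\},
$$

which contains $q_*$. For $q\in\overline\Omega$ and every $\theta$,

$$
\operatorname{dist}(h_\theta,\mathcal U_q)\le\Big(\frac1{11}+\frac1{270}\Big)\frac{\sigma_r}{\rho^2}<\frac{\sigma_r-\eta}{10\rho^2}.
$$

So (6) holds for $h_\theta$ on all of $\overline\Omega$. By Lemma 2.1(a) and (b), the set $\Omega$ is bounded, and $\Psi_\theta(q)$ is defined and continuous on $[0,1]\times\overline\Omega$.

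If $q\in\overline\Omega$ is a fixed point of $\Psi_\theta$, Theorem 3.3 gives

$$
\operatorname{dist}(h_*,\mathcal U_q)\le(7\rho^2+1)\eta\le\frac{22}{270}\,\frac{\sigma_r}{\rho^2}<\frac{\sigma_r}{11\rho^2}.
$$

Thus no fixed point lies on $\partial\Omega$, and the Brouwer degree of $\mathrm{id}-\Psi_\theta$ on $\Omega$ at $0$ is independent of $\theta$. By Lemma 2.1(c), $\Psi_0$ is the constant map $q_*$. The degree is therefore $1$, and $\Psi_1$ has a fixed point in $\Omega$. ∎

**Remark.** Suppose that $A=A^\top$ is negative definite and $C=B^\top$. Then $W=V$, so $E$ is positive definite and $N$ is negative definite at each fixed point. Every fixed point is then stable, and (1) with $\sigma_r>0$ guarantees one with error at most $4(r+2)\mathcal E_T$.

## 4 Local Convergence and Lower Bounds for All Horizons

From now on, $\tau$ and $T$ are arbitrary. We first describe the iteration near a system of order $r$. Let $h_0$ be the impulse response of a minimal system of order $r$ with characteristic polynomial $q_0$. The objects $\phi$, $F$ and $\mathcal Q$ now refer to $q_0$, and $\Phi(z)=(zI-F)^{-1}\phi(0)$ is the Laplace transform of $\phi$.

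For $f\in L^2(0,2\tau)$, let $v_f=\Gamma_f\phi$. Define $E_f$ and $N_f$ by (4), using the last expression there for $N_f$. Let $\Pi f$ be the function with Laplace transform

$$
2v_f(0)^\top\Phi(z)-\Phi(z)^\top(zE_f-N_f)\Phi(z). \tag{13}
$$

The operator $\Pi:L^2(0,2\tau)\to L^2(0,T)$ is bounded, has finite rank, and depends continuously on $q_0$.

**Proposition 4.1.** *There is a closed ball around $q_0$ such that, whenever $\eta=\|h-h_0\|_{2\tau}$ is small enough, $\Psi$ is a contraction of this ball with Lipschitz constant $O(\eta)$. Its fixed point $q$ satisfies $q-q_0=O(\eta)$ and*

$$
\hat h_q=h_0+\Pi(h-h_0)+O(\eta^2)\quad\text{in }L^2(0,T).
$$

*The ball, the threshold for $\eta$ and the constants depend only on $h_0$, $\tau$ and $T$.*

*Proof.* At $(q_0,h_0)$, the matrix $E$ is invertible by minimality and Lemma 2.1(a). By (4), both $\Psi(q)$ and $\hat h_q$ are smooth functions of $(q,h)\in\mathbb R^r\times L^2(0,2\tau)$ near this point. For $h=h_0$, they equal $q_0$ and $h_0$ for all nearby $q$, by Lemma 2.1(c).

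Hence $\Psi-q_0$ and its derivative with respect to $q$ are $O(\eta)$ on a fixed ball, which gives the contraction property. For the same reason, the first-order term of $\hat h_q$ can be computed with $q=q_0$ held fixed. At $(q_0,h_0)$, we have $v=E\phi$ and $N=EF$, so that $(zE-N)^{-1}v(0)=\Phi(z)$. Differentiating the transfer function $v(0)^\top(zE-N)^{-1}v(0)$ now yields (13). ∎

The linearized error is thus $Lf:=f-\Pi f$. For $f=\mathrm e^{\mu t}$ and $\gamma=\int_0^\tau\mathrm e^{\mu t}\phi\,dt$, we have $v_f(0)=\gamma$, $E_f=\gamma\gamma^\top$ and $N_f=\mu\gamma\gamma^\top$. The Laplace transform of $Lf$ is then $(z-\mu)\big((z-\mu)^{-1}-\gamma^\top\Phi(z)\big)^2$. In other words,

$$
L\mathrm e^{\mu t}=(\partial-\mu)(g*g),\qquad g=(\mathcal Q\mathrm e^{\mu t})\,\mathbf 1_{[0,\infty)}. \tag{14}
$$

**Theorem 4.2.** *Let $r\ge1$ and $\tau,T>0$, and set*

$$
\kappa=\begin{cases}\infty,&\tau>T/2,\\ r/100,&\tau=T/2,\\ (T/2\tau)^{2r-1/2}-1,&\tau<T/2.\end{cases}
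$$

*For every $0<c<\kappa$, there are impulse responses $h_0$ and $f$ of asymptotically stable systems, with $h_0$ of minimal order $r$, such that the following holds for $h=h_0+\varepsilon f$ and all small $\varepsilon>0$. Every fixed point $q$ of TL-IRKA with terminal time $\tau$ satisfies*

$$
\|h-\hat h_q\|_T>c\,\mathcal E_T .
$$

*If $\tau\ne T/2$, then even $\Delta_T(q)>c\,\mathcal E_T$.*

For small $\varepsilon$, these systems satisfy (1). By Proposition 4.1, they also have a stable and attracting fixed point.

*Proof.* Distances are taken in $L^2(0,T)$. We claim that it suffices to find $q_0$ with roots in the closed left half-plane and $f\in L^2(0,\max\{T,2\tau\})$ such that

$$
\|Lf\|_T>c\|f\|_T\quad(\tau=T/2),\qquad\quad \operatorname{dist}(Lf,\mathcal U_{q_0})>c\|f\|_T\quad(\tau\ne T/2). \tag{15}
$$

A complex $f$ may be replaced by its real or its imaginary part. Since (15) is strict, we may shift the roots of $q_0$ into the open left half-plane. We may also replace $f$ by a linear combination of $\mathrm e^{-t},\mathrm e^{-2t},\dots$, because such combinations are dense. Let $h_0$ have transfer function $1/q_0$. Then $\mathcal E_T\le\varepsilon\|f\|_T$.

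Suppose that fixed points $q_\varepsilon$ violate the assertion along a sequence $\varepsilon\to0$. Then $\operatorname{dist}(h_0,\mathcal U_{q_\varepsilon})\to0$. Lemma 2.1(a) and (b), applied to $h_0$ with terminal time $T/2$, show that the $q_\varepsilon$ are bounded. Each accumulation point $q$ satisfies $h_0\in\mathcal U_q$, and so equals $q_0$. Eventually, $q_\varepsilon$ is therefore the fixed point of Proposition 4.1. It follows that

$$
h-\hat h_{q_\varepsilon}=\varepsilon Lf+O(\varepsilon^2),\qquad \Delta_T(q_\varepsilon)=\varepsilon\operatorname{dist}(Lf,\mathcal U_{q_0})+o(\varepsilon).
$$

This contradicts (15) and proves the claim. We now verify (15) in each case.

*Case $\tau>T/2$.* Let $q_0$ be Hurwitz with simple roots, and let $f=\eta^{-1}\mathbf 1_{(2\tau-\eta,2\tau)}$ with small $\eta>0$. Then $\|f\|_T=0$. The functions $v_f$ are uniformly bounded and vanish on $[0,\tau-\eta]$, and $v_f(\tau)\to\phi(\tau)$ as $\eta\to0$. Hence

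$$
v_f(0)=0,\qquad E_f\to0,\qquad N_f\to\phi(\tau)\phi(\tau)^\top .
$$

By (13), $\Pi f$ converges to the function with Laplace transform $(\phi(\tau)^\top\Phi(z))^2$. Since $\phi(\tau)\ne0$, this transform has a double pole, so the limit is not in $\mathcal U_{q_0}$. Thus (15) holds for every $c$.

*Case $\tau<T/2$.* Let $q_0=z^r$. Then $g=O(\mu^r)$ in (14) as $\mu\to0$, so $L$ annihilates all polynomials of degree less than $2r$. Let $\ell$ be the monic Legendre polynomial of degree $2r-1$ for $[0,2\tau]$, and put $f=\ell\,\mathbf 1_{(0,2\tau)}$. Then $\Pi f=\ell$.

Among monic polynomials of degree $2r-1$, the Legendre polynomial for $[0,T]$ has the least norm on $[0,T]$. By scaling, this norm is $(T/2\tau)^{2r-1/2}\|f\|_T$. Therefore

$$
\operatorname{dist}(Lf,\mathcal U_{q_0})\ge\operatorname{dist}(\ell,\mathcal U_{q_0})-\|f\|_T\ge\kappa\|f\|_T .
$$

*Case $\tau=T/2$.* For $r\le2$, any nonzero $f\in\ker\Pi$ works, because $c<1$. Let $r\ge3$. By rescaling time, we are free to choose $\tau$.

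Put $M=(r+3)/2$ and $\Lambda=M+\mathbb Z$. Choose $\nu\in\Lambda$ with $\alpha:=\nu/M\in[1/4,3/5]$, which is possible since $M\ge3$, and set $\omega=2\pi\nu$. Let $q_0$ have the $r$ roots

$$
2\pi\mathrm ij,\qquad j\in\Lambda,\quad |j|<M,\quad j\ne\pm\nu .
$$

The space $\mathcal U=\mathcal U_{q_0}$ is invariant under $t\mapsto-t$. Define

$$
(w_1,w_2)=\begin{cases}\sqrt2\,(\sin\omega t,\ \cos\omega t),&r\text{ odd},\\ \sqrt2\,(\cos\omega t,\ \sin\omega t),&r\text{ even}.\end{cases}
$$

For $0<\tau\le1$, let $s_i$ be the squared distance from $w_i$ to $\mathcal U$ in $L^2(J)$, where $J=(-\tau/2,\tau/2)$. The functions $\mathrm e^{2\pi\mathrm ijt}$, $j\in\Lambda$, form an orthonormal basis of $L^2(-\frac12,\frac12)$. So $s_1=1$ at $\tau=1$. Also, $s_1$ is continuous in $\tau$ and at most $2\tau$. We fix $\tau$ such that $s_1=1/2$.

Let $p$ be the residual of the best approximation of $w_1$ from $\mathcal U$ on $J$, extended by zero. It has the parity of $w_1$ and is orthogonal to $\mathcal U$ and to $w_2$. Moreover, $\|p\|^2=\langle p,w_1\rangle=1/2$. On $(-\frac12,\frac12)$, we therefore have

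$$
p=\tfrac12w_1+\sum_{j\in\Lambda,\ |j|\ge M}p_j\,\mathrm e^{2\pi\mathrm ijt},\qquad \sum|p_j|^2=\tfrac14 .
$$

Integrate this series term by term and multiply by $\omega$. The resulting function $\tilde p$ has the parity of $w_2$, satisfies $\tilde p'=\omega p$, and has squared norm at most $(1+\alpha^2)/4$.

On $J$, the function $p-w_1$ is an element of $\mathcal U$ with no constant term. For odd $r$ this follows from its parity, and for even $r$ from $0\notin\Lambda$. Hence, on $J$, the function $\tilde p$ is the sum of $\pm w_2$, an element of $\mathcal U$ with the parity of $w_2$, and a constant. For odd $r$, the constant belongs to $\mathcal U$. For even $r$, it vanishes by parity. Consequently,

$$
s_2\le\frac{1+\alpha^2}4,\qquad s_1-s_2\ge\frac{1-\alpha^2}4 .
$$

Now take $f=\mathrm e^{\mathrm i\omega t}$, let $g$ be as in (14), and put $\gamma_0=\int_0^\tau g(t)\mathrm e^{\mathrm i\omega t}dt$. Shifting $(0,\tau)$ to $J$ and splitting into even and odd parts shows that

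$$
|\gamma_0|=\frac{|s_1-s_2|}2\ge\frac{1-\alpha^2}8 .
$$

Let $g_0=g\mathbf 1_{(0,\tau)}$ and $\psi=(\partial-\mathrm i\omega)(g_0*g_0)$. The function $\psi$ is supported in $[0,2\tau]$, and $Lf=\psi$ on $(0,\tau)$.

On $(\tau,2\tau)$, we have $g*g=2g*g_0-g_0*g_0$. Let $w\in\mathcal U$ be the function that equals $g'-\mathrm i\omega g$ on $(0,\infty)$. For $t>\tau$,

$$
(\partial-\mathrm i\omega)(g*g_0)(t)=\int_0^\tau w(t-s)g(s)\,ds=0,
$$

because $w(t-\cdot)\in\mathcal U$. Hence $Lf=-\psi$ on $(\tau,2\tau)$, and $\|Lf\|_T=\|\psi\|_T$.

Finally, $\int\psi\,\mathrm e^{\mathrm i\omega t}dt=-2\mathrm i\omega\gamma_0^2$ and $\|f\|_T=\sqrt{2\tau}$. The Cauchy–Schwarz inequality and $\tau\le1$ give

$$
\frac{\|Lf\|_T}{\|f\|_T}\ge\frac{\omega|\gamma_0|^2}{\tau}\ge\frac{\pi(r+3)}{64}\,\alpha(1-\alpha^2)^2>\frac r{100},
$$

where we used $\alpha(1-\alpha^2)^2\ge0.219$ on $[1/4,3/5]$. ∎

The proof shows the cause of failure in each direction. For $\tau>T/2$, the computed poles react to the impulse response after time $T$, which the error criterion ignores. For $\tau<T/2$, the reduced model must extrapolate from $[0,2\tau]$ to $[0,T]$.

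## 5 Conclusions

We have compared the fixed points of TL-IRKA with the global time-limited $\mathcal H_2$-optimum for SISO systems. Under the gap condition (1), the terminal time $T/2$ yields a fixed point within a factor $O(r)$ of the optimum on $[0,T]$, with a linear refit needed only if it is unstable. For stable fixed points, this order is sharp. No other ratio $\tau/T$ admits a factor that is polynomial in $r$. The change requires only a different input parameter for the algorithm of [6].

Three questions remain open. We have proved convergence of the iteration only in an unquantified neighborhood of the systems of order $r$, and we do not know whether (1) implies uniqueness of the accurate fixed point or convergence to it. We do not know whether the power $(r+2)^2$ in (1) can be lowered. Finally, Step 2 in the proof of Theorem 3.3 uses that the input and output mode spaces coincide, so systems with several inputs or outputs need a different argument.
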